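# Zero-Order Robust Model Predictive Control Can Be PPAD-Complete for Convex Problems with Arbitrarily Small Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study how far the small-uncertainty guarantees of the zero-order robust optimization (zoRO) algorithm can be extended. We construct a single optimal control problem (OCP), with fixed dimensions, linear nominal dynamics and convex quadratic costs and constraints, for which computing a zoRO solution from the initial state and the horizon is PPAD-complete. This holds at every sufficiently small rational uncertainty level $\sigma>0$, although the robustified OCP is convex and can be solved to any accuracy in polynomial time. Locating a zoRO control trajectory to within $\sigma/2$ in the maximum norm is trivial, while any better accuracy is PPAD-hard. The nominal problem satisfies Slater's condition, but not the linear independence constraint qualification (LICQ). For smooth strongly convex nominal problems that satisfy LICQ with margin $\delta$ and are solved exactly in each iteration, we show that zoRO contracts for $\sigma$ up to order $\delta^2$, and that this order is optimal.

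*Keywords:* model predictive control, robust optimization, zero-order methods, computational complexity

## 1. INTRODUCTION

Robust model predictive control (MPC) with ellipsoidal uncertainty sets tightens each constraint by a back-off, which is obtained by propagating an ellipsoid along the predicted trajectory. Treating the ellipsoids as optimization variables is expensive. The zoRO algorithm of (Zanelli et al., 2021) therefore alternates between a propagation of the ellipsoids and a sequential quadratic programming (SQP) step in which they are frozen. Its fixed points are robustly feasible and, under strong regularity of the nominal problem, lie within $O(\sigma)$ of the exact solution, where $\sigma$ measures the uncertainty. The iterates converge locally under a bound on the Jacobian error, which is expected to hold for small $\sigma$. The method has since received an efficient implementation (Frey et al., 2024) and has been extended to Gaussian process models (Lahr et al., 2023) and to the online choice of feedback gains (Messerer et al., 2025).

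Two expectations underlie this approach: that a fixed point is easier to compute than a minimizer, and that convergence can be restored by decreasing $\sigma$. One might hope that both are justified at least for convex problems, possibly after adding damping or another globalization strategy.

### 1.1 Contribution and related work

We show that both expectations can fail for convex problems that satisfy Slater's condition.

- Without LICQ, the $O(\sigma)$ bound survives (Theorem 3), but convergence does not. On one program with three variables, the iterates fail to contract for every $\sigma\in(0,1/4]$, for any bounded Hessian approximation, and also with the adjoint corrections of (Feng et al., 2020) (Theorem 5).
- If LICQ holds with margin $\delta$ and the nominal problems are solved exactly, contraction is guaranteed for $\sigma$ up to order $\delta^2$, and no further (Theorems 3 and 8).
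- Our main result is that no efficient globalization exists in general, unless PPAD problems can be solved in polynomial time. For one fixed convex OCP without LICQ, computing a zoRO solution is PPAD-complete at every small rational $\sigma$ (Theorem 11). In growing dimension, even making the step length smaller than a fixed fraction of $\sigma$ is PPAD-hard, and this persists under LICQ for $\sigma$ of order $\delta^2$ (Theorem 12).

The convergence results in (Zanelli et al., 2021; Lahr et al., 2023) are local sufficient conditions, and we are not aware of earlier complexity lower bounds for zoRO. The closest work concerns decision-dependent optimization. When the frozen quantity enters a strongly convex objective, weak coupling implies contraction (Perdomo et al., 2020), and finding fixed points becomes PPAD-hard above the contraction threshold (Anagnostides et al., 2026). For linear constraints with a matrix of full row rank, Wang et al. (2023) give a tight threshold proportional to its smallest singular value. Our results show that curved constraints lower this threshold from order $\delta$ to order $\delta^2$, and that under Slater's condition alone there is none. Hardness results for quasi-variational inequalities are given in (Bernasconi et al., 2024). With respect to these works, hardness is obtained here at arbitrarily weak coupling, with fixed smooth dynamics, costs and constraints.

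Several ingredients are known. That minimizers need not be Lipschitz in the data without LICQ goes back to (Robinson, 1982). We simulate Turing machines by saturated linear networks following (Siegelmann and Sontag, 1995). Such networks were embedded in MPC closed loops by Löfberg (2026) in order to prove that stability is undecidable. The bit extraction and sampling in Section 4.2 follow (Daskalakis et al., 2009; Mehta, 2014) and, most closely, the constant-width circuits of (Deligkas et al., 2020).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum norm. The transposed Jacobian of $h$ is $\nabla h$, the identity matrix is $\mathbb I$ and the vector of ones is $\mathbf 1$. Inequalities and the function $\mathrm{sat}(r):=\min\{1,\max\{0,r\}\}$ act componentwise, and $\mathrm{frac}(r):=r-\lfloor r\rfloor$. Finally, PPAD is the class of search problems for which computing Nash equilibria is complete (Daskalakis et al., 2009). PPAD-hard problems are not believed to admit polynomial-time algorithms.

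## 2. ROBUST OPTIMAL CONTROL WITH FROZEN BACK-OFFS

For a system $x_+=\psi(x,u,w)$ with constraints $\hat\pi(x,u)\le0$, we regard the following time-invariant case of problem (5) in (Zanelli et al., 2021):

$$
\begin{aligned}
\min_{s,u,\Sigma}\quad&\sum_{i=0}^{N-1}l(s_i,u_i)+m(s_N)\\
\text{s.t.}\quad&s_0=x,\qquad s_{i+1}=\psi(s_i,u_i,0),\\
&\Sigma_0=\sigma^2\mathbb I,\qquad \Sigma_{i+1}=C_i\Sigma_iC_i^\top+\sigma^2B_iB_i^\top,\\
&\hat\pi_j(s_i,u_i)+\sqrt{\nabla_s\hat\pi_j^\top\,\Sigma_i\,\nabla_s\hat\pi_j}\le0,
\end{aligned}\tag{1}
$$

for $i=0,\dots,N-1$ and all components $j$. Here $C_i$ and $B_i$ are the Jacobians of $\psi$ at $(s_i,u_i,0)$ with respect to the state and the disturbance.

In our constructions, the nominal dynamics are linear and $\nabla_s\hat\pi$ is constant. Eliminating $s$ and $\Sigma$ and collecting the controls in $y$, we obtain

$$
\min_y\ f(y)\quad\text{s.t.}\quad h(y)+\sigma\beta(y)\le0,\tag{2}
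$$

with $\beta\ge0$, and freezing the ellipsoids amounts to freezing $\beta$. We define

$$
S(b):=\arg\min_y\{f(y):h(y)+b\le0\},\qquad T_\sigma(y):=S(\sigma\beta(y)),\tag{3}
$$

and call a fixed point of $T_\sigma$ a *zoRO solution*. The iteration $y^{k+1}=T_\sigma(y^k)$ is the variant of zoRO that solves each nominal problem to convergence, as in (Messerer et al., 2025).

The original variant performs one SQP step per propagation. To state it, we view (2) as the robustification of $h(y)+v\le0$, where $v$ lies in an ellipsoid whose shape matrix has the diagonal entries $P_j=\sigma^2\beta_j(y)^2$. Given $(\hat y,\hat P)$ with $\hat P>0$, equations (18) and (19) of (Zanelli et al., 2021) set $P_j^+=\sigma^2\beta_j(\hat y)^2$ and $y^+=\hat y+\Delta y$, where $\Delta y$ solves

$$
\begin{aligned}
\min_{\Delta y}\quad&\big(\nabla f(\hat y)+M_{Py}^\top(P^+-\hat P)\big)^\top\Delta y+\tfrac12\Delta y^\top M_{yy}\Delta y\\
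\text{s.t.}\quad&h(\hat y)+\nabla h(\hat y)^\top\Delta y+b\le0,\qquad b_j:=\frac{\hat P_j+P_j^+}{2\hat P_j^{1/2}}.
\end{aligned}\tag{4}
$$

The matrices $M_{yy}$ and $M_{Py}$ are blocks of a positive definite Hessian approximation. For convex $f$ and $h$, every stationary point of this iteration is a zoRO solution. Complexity lower bounds for zoRO solutions therefore apply to both variants.

## 3. THE ZERO-ORDER ITERATES FOR SMALL UNCERTAINTY

### 3.1 Suboptimality and region of contraction

We first establish the guarantees against which the constructions will be compared.

**Assumption 1.** The functions $f$ and $h$ are twice continuously differentiable, $f$ is $\mu$-strongly convex and the components of $h$ are convex. The function $\beta\ge0$ is locally Lipschitz, and $h(y^\circ)<0$ for some $y^\circ$.

Let $b^\circ:=-h(y^\circ)/2$ and let $Y:=\{y:f(y)\le f(y^\circ)\}$, which is compact and convex. For $0\le b\le b^\circ$, the point $y^\circ$ is strictly feasible in (3). Hence $S(b)$ lies in $Y$ and has a multiplier $\eta\ge0$. Since $f(S(b))\le f(y^\circ)+\eta^\top(h(y^\circ)+b)$, this multiplier lies in the compact set

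$$
H:=\{\eta\ge0:\eta^\top b^\circ\le f(y^\circ)-\min f\}.
$$

We fix $\sigma_1>0$ such that $\sigma_1\beta\le b^\circ$ on $Y$. We also fix a constant $K\ge1$ that bounds $1/\mu$, $\|\eta\|$ on $H$, $\|\beta\|$ on $Y$, and the Lipschitz constants on $Y$ of $\beta$, $h$, $\nabla h$ and $\nabla f+\nabla h\,\eta$ for $\eta\in H$.

**Definition 2.** Let $\delta\in(0,1]$ and let $y_0:=S(0)$ be the nominal solution. Problem (2) is *$\delta$-regular* if $\|\nabla h(y_0)\eta\|\ge\delta\|\eta\|$ for all real vectors $\eta$ supported on $I:=\{j:h_j(y_0)>-\delta\}$.

Notice that LICQ holds at $y_0$ if and only if (2) is $\delta$-regular for some $\delta$.

**Theorem 3.** Let Assumption 1 hold and let $0<\sigma\le\sigma_1$.

(i) A zoRO solution exists in $Y$. Any such solution $\tilde y$ and any global minimizer $\bar y$ of (2) satisfy
$$\|\tilde y-\bar y\|\le2K^3\sigma,\qquad 0\le f(\tilde y)-f(\bar y)\le\tfrac12K^5\sigma^2.$$

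(ii) If (2) is $\delta$-regular and $\sigma\le\delta^2/(16K^4)$, then $T_\sigma$ is a contraction on $Y$ with factor $2K^3\sigma/\delta\le\delta/8$.

**Proof.** Let $y=S(b)$ have the multiplier $\eta$. Then $y$ minimizes the $\mu$-strongly convex function $f+\eta^\top(h+b)$, with value $f(y)$. Whenever $h(y')+b'\le0$, we therefore have

$$
f(y)-f(y')+\tfrac\mu2\|y-y'\|^2\le\eta^\top(b-b').\tag{5}
$$

If $y'=S(b')$ has the multiplier $\eta'$, adding the symmetric inequality gives

$$
\mu\|y-y'\|^2\le(\eta-\eta')^\top(b-b').\tag{6}
$$

Since $H$ is bounded, $S$ is continuous, and Brouwer's theorem yields a fixed point of $T_\sigma:Y\to Y$.

For the bounds in (i), we argue as in (Perdomo et al., 2020). Both $y^\circ$ and $\tilde y$ are feasible for (2), so $\bar y\in Y$ and $f(\tilde y)\ge f(\bar y)$. With $r:=\|\tilde y-\bar y\|$, $b=\sigma\beta(\tilde y)$ and $b'=\sigma\beta(\bar y)$, inequality (5) gives
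$$f(\tilde y)-f(\bar y)+r^2/(2K)\le K^2\sigma r,$$
which implies both bounds.

For (ii), define
$$\mathcal U:=\{y\in Y:\|y-y_0\|\le\delta/(4K)\},\qquad \mathcal D:=\{b:0\le b\le b^\circ,\ \|b\|\le\delta^2/(16K^3)\}.$$
Suppose that $b,b'\in\mathcal D$ and that $y=S(b)$ and $y'=S(b')$ lie in $\mathcal U$. For $j\notin I$ we have $h_j(y)+b_j\le-\delta+\delta/4+\delta/16<0$, and likewise for $y'$. Hence $\eta$ and $\eta'$ are supported on $I$. Using $\|\nabla h(y)-\nabla h(y_0)\|\le\delta/4$ and subtracting the two stationarity conditions, we obtain
$$\tfrac\delta2\|\eta-\eta'\|\le\|\nabla h(y)(\eta-\eta')\|\le K\|y-y'\|.$$
Together with (6), this gives

$$
\|S(b)-S(b')\|\le(2K^2/\delta)\,\|b-b'\|.\tag{7}
$$

Taking $b'=0$, we see that $S(b)\in\mathcal U$ implies $\|S(b)-y_0\|\le\delta/(8K)$. As $S$ is continuous and $\mathcal D$ is connected, it follows that $S(\mathcal D)\subseteq\mathcal U$. Thus (7) holds on all of $\mathcal D$. The claim follows because $\sigma\beta$ maps $Y$ into $\mathcal D$ with Lipschitz constant $K\sigma$. □

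### 3.2 A saturation element

Our lower bounds rest on a small convex program with variables $(a,t,\tau)\in\mathbb R^3$ and constraint functions

$$
\varphi_0:=-\tfrac t2,\quad \varphi_1:=\tfrac12(a^2+t^2)-\tau,\quad \varphi_2:=\tfrac12(a-t)^2-\tau,\quad \varphi_3:=a-t.\tag{8}
$$

Constraints 1 and 2 are tangent at the origin. The back-off of constraint 0 pushes $t$ to $2\sigma$, where they meet at an angle of order $\sigma$. Their intersection then reacts to the back-offs with a gain of order $1/\sigma$, which cancels the factor $\sigma$ in (3).

**Lemma 4.** Let $\sigma\in(0,1/3]$, $\alpha\in[1,2]$ and $\gamma\in\mathbb R$. The unique solution to

$$
\min_{a,t,\tau}\ \tfrac12\big(\alpha a^2+t^2+(\tau+2)^2\big)\quad\text{s.t.}\quad\varphi(a,t,\tau)+\sigma\,(1,1,1+2\gamma,1)\le0\tag{9}
$$

is

$$
a=\sigma\,\mathrm{sat}(\gamma/\sigma),\qquad t=2\sigma,\qquad\tau=\sigma+\tfrac12(a^2+t^2)+2\sigma\max\{0,\gamma-a\}.\tag{10}
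$$

**Proof.** At $t=2\sigma$, the left-hand side of constraint 2 exceeds that of constraint 1 by $2\sigma(\gamma-a)$. Hence (10) is feasible, and constraint 0 is active. With $\omega:=\tau+2\ge\alpha$, stationarity is equivalent to

$$
\eta_1+\eta_2=\omega,\qquad \eta_2t-\eta_3=(\alpha+\omega)a,\qquad \tfrac12\eta_0=F:=(1+\omega)t-\eta_2a-\eta_3.\tag{11}
$$

If $\gamma\le\sigma$, we take $\eta_3=0$ and $\eta_2=(\alpha+\omega)a/(2\sigma)\in[0,\omega]$. Constraint 1 is active. Constraint 2 is active unless $\gamma<0$, in which case $a=\eta_2=0$. Moreover, $\tau\le\sigma+5\sigma^2/2\le1$, so that $t\le F\le4t$.

If $\gamma>\sigma$, constraints 2 and 3 are active. We take $\eta_1=0$, $\eta_2=\omega$ and $\eta_3=(\omega-\alpha)\sigma$. Then $F=(2+\alpha)\sigma$, and again $t\le F\le4t$.

In both cases the Karush-Kuhn-Tucker (KKT) conditions hold, which suffices by strong convexity. □

We refer to (9) as an *element* with input $\gamma$.

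### 3.3 Illustrative example

We now feed an element back to itself through $\gamma=t/2-2a$. Regard (2) with $y=(a,t,\tau)$ and

$$
f=\tfrac12\big(a^2+t^2+(\tau+2)^2\big),\qquad h=\varphi,\qquad\beta=(1,1,|1+t-4a|,1).\tag{12}
$$

These data do not depend on $\sigma$. The program is convex, and it is the exact robust counterpart of $\varphi(y)+(1,1,1+t-4a,1)\,w\le0$ for $|w|\le\sigma$. Assumption 1 holds with $y^\circ=(0,1,2)$, and the nominal solution is $y_0=0$.

**Theorem 5.** For (12) and every $\sigma\in(0,1/4]$, the following hold.

(i) There is exactly one zoRO solution $\tilde y$, and it is the global minimizer of (2).

(ii) Every sequence $y^{k+1}=T_\sigma(y^k)$ either satisfies $y^2=\tilde y$ or ends in a cycle of period two. The latter happens when it starts at $y_0$. Every second point of the cycle violates a constraint of (2) by $2\sigma^2$.

(iii) For any bounded Hessian approximations, the iteration (4) does not locally contract the primal-dual distance to its fixed point, in any norm. The same holds with an adjoint correction, that is, with an additional gradient term in (4) that is continuous in the primal-dual iterate and equals $\sigma\nabla\beta(\bar y)\bar\eta$ at the KKT point $(\bar y,\bar\eta)$ of (2).

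**Proof.** By Lemma 4, every value of $T_\sigma$ has $t=2\sigma$ and $z:=a/\sigma\in[0,1]$. At such points $1+t-4a>0$, so that $T_\sigma$ acts as

$$
z\mapsto\mathrm{sat}(1-2z).\tag{13}
$$

The only fixed point is $z=1/3$. There, exactly the constraints 0, 1 and 2 are active, and their multipliers in (11) are positive, with $\eta_2=(1+\omega)/6$. In (2), the gradient of constraint 2 has the additional term $\sigma(-4,1,0)$. The KKT conditions of (2) then hold at the same point, with the positive multipliers
$$\bar\eta_2=\tfrac{1+\omega}{18},\qquad\bar\eta_1=\omega-\bar\eta_2,\qquad\tfrac12\bar\eta_0=(1+\omega)t+\bar\eta_2(\sigma-a).$$
This proves (i).

The map (13) doubles $|z-1/3|$ on $[0,1/2]$, sends $[1/2,1]$ to $0$, and sends $0$ to $1$. Every $z\ne1/3$ therefore reaches the cycle $\{0,1\}$, and $T_\sigma(y_0)$ has $z=0$. At the cycle point with $a=0$ we have $\tau=\sigma+2\sigma^2$, so that $\varphi_2+\sigma\beta_2=2\sigma^2$. This proves (ii).

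For (iii), let $\mathcal A:=\{0,1,2\}$ and let $J(y)$ be the Jacobian of $\varphi_{\mathcal A}$, for which $|\det J|=t/2$. Near the fixed point, the step
$$\Delta y=-J(\hat y)^{-1}\big(\varphi_{\mathcal A}(\hat y)+b_{\mathcal A}\big)$$
is small and leaves constraint 3 inactive. The multipliers that make it stationary in (4) are close to $\eta_{\mathcal A}$, or to $\bar\eta_{\mathcal A}$ with the correction, and are thus positive. Hence this step solves (4). In both cases, and for all bounded Hessian approximations, the update of $(y,P)$ is locally the same smooth map $\Psi$.

At the fixed point, $\partial b/\partial\hat P=0$ and $\partial b/\partial\hat y=\sigma\nabla\beta^\top$. The Jacobian $\Psi'$ there is therefore block triangular, with the diagonal blocks $0$ and

$$
-\sigma J^{-1}\nabla\beta_{\mathcal A}^\top=\frac\sigma t\begin{bmatrix}1\\0\\a\end{bmatrix}\begin{bmatrix}-4&1&0\end{bmatrix}.
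$$

This block has the eigenvalue $-4\sigma/t=-2$. A local contraction with factor $\kappa<1$, started with exact multipliers, would imply $\|(\Psi')^k\|=O(\kappa^k)$, which is impossible. □

*Remark 6.* At $\tilde y$, strict complementarity holds and the Jacobian of the active constraints of (2) has determinant $\pm(t+4\sigma)/2$. After eliminating $P$ and its multiplier, the Jacobian of the zoRO optimality system is block triangular, with this block and $J^\top$ on the diagonal. The system is thus strongly regular for each $\sigma\in(0,1/4]$, which is Assumption 6 of (Zanelli et al., 2021). Their convergence theorem is not contradicted, because their bound on the Jacobian error (Assumption 7) fails. In contrast to what their Remark 8 suggests, Assumption 6 and a small $\sigma$ do not suffice for this bound.

### 3.4 Sharpness of the region of contraction

In order to obtain the same behavior under LICQ, we modify the element. Let $\varepsilon\in(0,1]$ and $\alpha=1$. We add a variable $\zeta$ with cost $\frac12(\zeta+2)^2$ and replace constraint 0 by the pair

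$$
\varepsilon(t-\varepsilon/8)-\zeta+3\sigma\le0,\qquad-\varepsilon(t-\varepsilon/8)-\zeta+\sigma\le0.\tag{14}
$$

We call the result the *regularized element*.

**Lemma 7.** The regularized element is $(\varepsilon/12)$-regular. At $\sigma=\sigma_\varepsilon:=\varepsilon^2/(8+16\varepsilon)$, and for every input $\gamma$, its solution is given by (10) and $\zeta=2\sigma$.

**Proof.** Both constraints (14) are active if $\zeta=2\sigma$ and $t=\varepsilon/8-\sigma/\varepsilon$. For $\sigma=\sigma_\varepsilon$, this value of $t$ equals $2\sigma$. We keep $\eta_1,\eta_2,\eta_3$ from Lemma 4. The multipliers $\eta_\pm$ of (14) must then satisfy
$$\eta_++\eta_-=\zeta+2,\qquad\varepsilon(\eta_--\eta_+)=F.$$
They are positive, since $0\le F\le4t\le\varepsilon/2$. This proves the second claim.

For $\sigma=0$, the same equations, with $\eta_1=\omega$ and $\eta_2=\eta_3=0$, show that the solution is $(a,t,\tau,\zeta)=(0,\varepsilon/8,\varepsilon^2/128,0)$. Constraint 3 has the value $-\varepsilon/8$ and the other four are active. The inverse of their Jacobian maps $(w_+,w_-,w_1,w_2)$ to
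$$\Big(\frac{8(w_1-w_2)}{\varepsilon},\ \frac{w_+-w_-}{2\varepsilon},\ \frac{w_+-w_-}{16}-w_1,\ -\frac{w_++w_-}{2}\Big).$$
Its squared Frobenius norm is at most $131/\varepsilon^2\le(12/\varepsilon)^2$, which proves the first claim. □

**Theorem 8.** There are constants $K$ and $\sigma_1$ such that, for every $\delta\in(0,1/12]$, some convex $\delta$-regular program (2) with four variables satisfies Assumption 1 with these constants, while $T_\sigma$ has a cycle of period two in $Y$ for some $\sigma\le18\delta^2$.

**Proof.** We use (12) with the regularized element, $\varepsilon=12\delta$ and $\sigma=\sigma_\varepsilon\le18\delta^2$. By Lemma 7, the map $T_\sigma$ again acts as (13). The point $y^\circ=(0,1,2,2)$ satisfies $h(y^\circ)\le-\mathbf 1$ for all $\varepsilon$. Since the back-offs along the cycle are at most $3\sigma_\varepsilon<1$, the cycle lies in $Y$. Finally, $f$, $\beta$ and $Y$ do not depend on $\varepsilon$, and the coefficients of $h$ are bounded. Hence $K$ and $\sigma_1$ can be chosen independently of $\varepsilon$. □

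Theorem 8 shows that the exponent of $\delta$ in the condition of Theorem 3(ii) is optimal. The transition is abrupt: in this family, a constant factor in $\sigma$ separates contraction with factor $O(\delta)$ from cycling.

## 4. COMPLEXITY OF THE ZERO-ORDER SOLUTION

The cycle in (13) could be removed by damping. In this section, we connect many elements and obtain lower bounds that apply to every algorithm.

### 4.1 Embedding of saturated networks

A *network* is an affine map $\Lambda:\mathbb R^d\times\mathbb R^{n_\theta}\times\mathbb R^2\to\mathbb R^d$ with rational coefficients and $d\ge2$. Given $\theta\in[0,1]^{n_\theta}$ and $N\ge2$, we set $\theta_1:=\theta$ and $\theta_i:=0$ for $i\ne1$. Each $p\in[0,1]^2$ generates the trajectory

$$
z_0=0,\qquad z_{i+1}=\mathrm{sat}\,\Lambda(z_i,\theta_i,\nu),\qquad\nu:=\frac p{N+1}.\tag{15}
$$

We call the components of $z$ *units*. We say that $p$ is *consistent* if $p=\Pi z_{N-1}$, where $\Pi$ selects the first two units.

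We now associate an OCP with $\Lambda$. Its back-offs carry out (15) forward in time, while its terminal cost passes $\Pi z_{N-1}$ backward to all stages. The control is $u=(a,t,\tau,\rho,v)$, with $a,t,\tau\in\mathbb R^d$, $\rho\in\mathbb R^{n_\theta}$ and $v\in\mathbb R^2$. The state is $s=(q,r,\vartheta,e)$, with $q,r\in\mathbb R^2$, $\vartheta\in\mathbb R^{n_\theta}$ and $e\in\mathbb R^{4d+n_\theta}$. The disturbance is scalar. Denoting components by superscripts, we define

$$
\begin{aligned}
\psi(s,u,w)&:=\big(q+v,\ \Pi a,\ 0,\ g(s,u)\,w\big),\\
l(s,u)&:=\tfrac12\|(a,\,t,\,\tau+2\cdot\mathbf 1,\,\rho,\,v)\|^2,\qquad m(s):=\tfrac12\|q-r\|^2,\\
\hat\pi(s,u)&:=\big(\varphi(a^1,t^1,\tau^1),\dots,\varphi(a^d,t^d,\tau^d),\,-\rho\big)+e.
\end{aligned}\tag{16}
$$

The affine function $g$ consists of the blocks $(1,1,1+2\gamma^j(u),1)$ for $j=1,\dots,d$, followed by $\mathbf 1+\vartheta$, where

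$$
\gamma(u):=\Lambda\big(a,\ \rho-\tfrac12t^1\mathbf 1,\ v\big)+\big(\tfrac12t^1-1\big)\Lambda(0,0,0).\tag{17}
$$

Notice that $\gamma(u)=\sigma\Lambda(a/\sigma,\rho/\sigma-\mathbf 1,v/\sigma)$ whenever $t^1=2\sigma$. None of these functions depends on $\sigma$, $\theta$ or $N$. Let $\bar\Lambda$ bound $\|\Lambda\|_\infty$ on the unit cube, and let $\sigma_0:=1/(3+2\bar\Lambda)$.

**Lemma 9.** Let $\sigma\in(0,\sigma_0]$ and $x=(0,0,\theta,0)$. After elimination of $s$ and $\Sigma$, problem (1) with the data (16) is a strictly feasible convex quadratically constrained program with strongly convex cost. Its zoRO solutions are in one-to-one correspondence with the consistent points $p$, through

$$
a_i=\sigma z_i,\qquad t_i=2\sigma\mathbf 1,\qquad\rho_i=\sigma(\mathbf 1+\theta_i),\qquad v_i=\sigma\nu,\tag{18}
$$

with $\tau_i\in[\sigma,2\sigma]^d$ given by (10).

**Proof.** The nominal value of $e$ is zero, and the gradients $\nabla_s\hat\pi_j$ are the unit vectors associated with $e$. The rows of $C_i$ associated with $e$ vanish, so the corresponding block of $\Sigma_{i+1}$ is $\sigma^2g(s_i,u_i)g(s_i,u_i)^\top$. The back-offs are therefore $\sigma\mathbf 1$ at stage $0$ and $\sigma|g(s_i,u_i)|$ at stage $i+1$.

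Since $g$ is affine, each robustified constraint is equivalent to two convex quadratic inequalities. The cost is strongly convex in the controls. The choice $a=0$, $v=0$, $t=\mathbf 1$, $\rho=\mathbf 1$, with a large constant $\tau$, is strictly feasible, with a margin independent of $\theta$ and $N$.

Now freeze the back-offs at an arbitrary control trajectory. The variables $v_i$ are unconstrained and enter the cost through
$$\tfrac12\sum_i\|v_i\|^2+\tfrac12\Big\|\sum_iv_i-\Pi a_{N-1}\Big\|^2.$$
The minimum is attained at $v_i=\Pi a_{N-1}/(N+1)$ and equals $\|\Pi a_{N-1}\|^2/(2N+2)$.

The remaining problem separates into scalar problems for $\rho$, with solution $\rho_i=\sigma(\mathbf 1+\theta_i)$, and into elements (9) with $\alpha=1$ or $\alpha=1+1/(N+1)$. By Lemma 4, every value of $T_\sigma$ therefore has $t_i=2\sigma\mathbf 1$ and $a_i\in[0,\sigma]^d$, with $\rho_i$ and $v_i$ as above.

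At such points $\|\gamma(u_i)\|_\infty\le\sigma\bar\Lambda<1/2$, so that $g>0$. The inputs of the elements are then $0$ at stage $0$ and $\gamma(u_i)$ at stage $i+1$. By (10) and (17), the equation $y=T_\sigma(y)$ is thus equivalent to (15) and (18) with $p=\Pi z_{N-1}$, together with the formula for $\tau_i$. The entries of $\tau_i$ lie between $\sigma$ and $\sigma+(5/2+2\bar\Lambda)\sigma^2\le2\sigma$. □

### 4.2 A fixed hard network

We reduce from the two-dimensional discrete Brouwer problem. Its input is a Boolean circuit $\mathcal C:\{0,\dots,2^n-1\}^2\to\{0,1,2\}$ that colors a grid such that

$$
\mathcal C(0,j)=1\ \ (j\ge0),\qquad \mathcal C(j,0)=2\ \ (j>0),\qquad\mathcal C(2^n-1,j)=\mathcal C(j,2^n-1)=0\ \ (j>0).\tag{19}
$$

Finding a unit square whose corners carry all three colors is PPAD-hard (Chen and Deng, 2009; see also Deligkas et al., 2020).

**Lemma 10.** There is a single network $\Lambda$ with the following property. From $\mathcal C$, one can compute in polynomial time a rational $\theta$ and a horizon $N$, written in unary. If $(z_i)$ is the trajectory of a consistent point for these data, a three-colored square can be computed in polynomial time from any rational $(z_i')$ with $\max_{i<N}\|z_i'-z_i\|_\infty<1/2$.

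**Proof.** *Step 1: register machines.* Regard a machine with finitely many labels, finitely many registers $R$ with values in $[0,1]$, and a read-only input $\nu\in[0,1]^2$. Each label $k$ has a rational affine map $A_k$, two successors $k^0$ and $k^1$, and a test $E_k(R)$, which is either one register or the constant $0$. One step replaces $(k,R)$ by $(k^{E_k(R)},\mathrm{sat}\,A_k(R,\nu))$. We call a run *proper* if all its tests return $0$ or $1$.

To simulate the machine, we introduce for each label a vector $X_k$ of units and two units $\chi_k^0$ and $\chi_k^1$. We reserve entries $\theta^R$ and $\theta^k$ of the current input $\theta_i$, and abbreviate
$$R:=\theta^R+\sum_kX_k,\qquad\chi_k:=\theta^k+\sum_{(j,b):\,j^b=k}\chi_j^b.$$
With $\bar A$ an upper bound on the entries of all $A_k$ on the unit cube, the updates are

$$
\begin{aligned}
X_k&\leftarrow\mathrm{sat}\big(A_k(R,\nu)-\bar A(1-\chi_k)\mathbf 1\big),\\
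\chi_k^0&\leftarrow\mathrm{sat}\big(\chi_k-E_k(R)\big),\qquad\chi_k^1\leftarrow\mathrm{sat}\big(\chi_k+E_k(R)-1\big).
\end{aligned}\tag{20}
$$

These have the form (15). If $R$ lies in the unit cube and $\chi_k=0$, all units of label $k$ are set to zero. In particular, all these units vanish at time 1, when $\theta$ supplies the initial registers and the indicator of the initial label. If $\chi_k=1$, then (20) stores the new registers and the outcome of the test. By induction, for a proper run, $R$ and $(\chi_k)$ at time $i\ge1$ are the registers and the label indicator after $i-1$ steps.

*Step 2: the program.* As in (Siegelmann and Sontag, 1995), a register can store a stack of bits $b_1b_2\dots$ as $r=\sum_j(2b_j+1)4^{-j}$. Then $\mathrm{sat}(4r)$ indicates whether the stack is nonempty, and $\mathrm{sat}(4r-2)$ is its top bit. Pushing and popping a known bit $b$ are the affine maps $(r+2b+1)/4$ and $4r-2b-1$. With two stacks per tape, the machine can thus simulate any fixed Turing machine with constant slowdown.

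We fix the following program. Its initial registers hold a description of $\mathcal C$, an integer $L$ in unary, and an offset $o$. For $c=1,2$, it sets $R_1\leftarrow\mathrm{sat}(\nu_c+o)$ and performs $L$ rounds, each of which consists of these operations:

1. Set $R_2\leftarrow\mathrm{sat}(2R_1-1)$.
2. Repeat $R_2\leftarrow\mathrm{sat}(2R_2)$ exactly $L+4$ times.
3. Test $R_2$ and record the outcome.
4. Set $R_1\leftarrow\mathrm{sat}(2R_1-R_2)$.

The program reads the two recorded strings as integers, caps them at $2^n-1$, and evaluates $\mathcal C$ at the resulting grid point. It sets the corresponding one of three color registers, initially zero, to $1$, and then idles. A proper run reaches the idle label in a number of steps polynomial in $L$ and the size of $\mathcal C$.

Suppose that $\xi:=\nu_c+o<1$ and $\mathrm{frac}(2^L\xi)\ge1/16$. We claim that round $k$ starts with $R_1=\mathrm{frac}(2^{k-1}\xi)$ and records the $k$-th binary digit of $\xi$. If $R_1<1/2$, then $R_2$ remains $0$. Otherwise,
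$$2R_1-1=\mathrm{frac}(2^k\xi)\ge2^{k-L}\,\mathrm{frac}(2^L\xi)\ge2^{-L-4},$$
so that $R_2$ reaches $1$. The claim follows by induction, and the recorded integer is $\lfloor2^L\xi\rfloor$.

*Step 3: the network.* The network $\Lambda$ contains nine disjoint copies of (20) for this program, indexed by $j=0,\dots,8$. It also contains the following units:

- For each copy $j$ and color $c$, a unit $G_{j,c}$, which is updated to the saturated value of that color register.
- Two units $U$, with the update $U\leftarrow\mathrm{sat}(U+\nu)$.
- The two units selected by $\Pi$, which are updated to $\mathrm{sat}(U+3\nu+D)$, where $D_c:=\sum_j(G_{j,c}-G_{j,0})$ for $c=1,2$.

This network does not depend on $\mathcal C$.

Given $\mathcal C$, we set $N+1:=2^{L-n}$, where $L>n$ is the least integer for which $N-4$ exceeds the bound on the number of steps. Then $L-n$ is logarithmic and $N$ is polynomial in the size of $\mathcal C$. The vector $\theta$ starts copy $j$ with the offset $o=j\,2^{-L-4}$, so that $\nu_c+o<1$ and
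$$2^L(\nu_c+o)=2^np_c+j/16.$$

*Step 4: consistent points.* Let $p$ be consistent. We call copy $j$ *good* if $\mathrm{frac}(2^np_c+j/16)\ge1/16$ for $c=1,2$. Each coordinate excludes at most one $j$, so at least seven copies are good. A good copy runs properly and evaluates $\mathcal C$ at the point with coordinates

$$
\min\{\lfloor2^np_c+j/16\rfloor,\ 2^n-1\},\qquad c=1,2.\tag{21}
$$

Let $n_0,n_1,n_2$ count the good copies of each color. At time $N-2$, the units $G_{j,c}$ of each good copy indicate its color, and those of the other copies lie in $[0,1]$. At that time we also have $U+3\nu=(N+1)\nu=p$. Consistency therefore gives

$$
p=\mathrm{sat}(p+D),\qquad|D_c-(n_c-n_0)|\le2,\qquad c=1,2.\tag{22}
$$

If $n_c>n_0+2$ for some $c\in\{1,2\}$, then $D_c>0$ and hence $p_c=1$. All points (21) then have the $c$-th coordinate $2^n-1$, where color $c$ does not occur by (19). This contradiction shows that $n_1,n_2\le n_0+2$. Since $n_0+n_1+n_2\ge7$, it follows that $n_0\ge1$.

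Color $0$ does not occur at points with a zero coordinate, so $p_1,p_2>0$. By (22), we get $D_c\ge0$ and $n_c\ge n_0-2$. If $n_1=0$, then $n_0\le2$ and $n_2\le4$, which contradicts $n_0+n_1+n_2\ge7$. Hence $n_1\ge1$, and likewise $n_2\ge1$. The points (21) differ by at most one in each coordinate, so those of the good copies are corners of a three-colored square.

Finally, the units $\chi_k^b$ of a good copy only take the values $0$ and $1$. Rounding $(z_i')$ thus recovers the outcomes of its tests, and hence its grid point. We attempt this for all nine copies and check the at most four squares adjacent to each point obtained. □

### 4.3 Main result

**Theorem 11.** There are fixed functions $\psi,l,m,\hat\pi$ of the form (16) and a constant $\sigma_0>0$ such that the following hold for every rational $\sigma\in(0,\sigma_0]$. The input consists of the horizon $N\ge2$, in unary, and a rational initial state $x=(0,0,\theta,0)$ with $\theta\in[0,1]^{n_\theta}$.

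(i) The optimal control trajectory of the robustified OCP (1) can be computed to accuracy $2^{-k}$ in time polynomial in $k$ and the input size.

(ii) A zoRO solution exists, and computing one is PPAD-complete.

(iii) Computing a control trajectory at $\|\cdot\|_\infty$-distance less than $\sigma/2$ from some zoRO solution is PPAD-hard. A trajectory at distance at most $\sigma/2$ from every zoRO solution is available in closed form.

**Proof.** We apply Lemma 9 to the network of Lemma 10. The robustified problem is then a convex quadratically constrained program with a known strictly feasible point and a $1$-strongly convex cost. The ellipsoid method (Grötschel et al., 1988) therefore gives (i).

The map $p\mapsto\Pi z_{N-1}$ sends $[0,1]^2$ to itself. It is computed by a circuit of polynomial size that uses rational constants, addition, multiplication by constants, $\max$ and $\min$. Such a map has a rational fixed point of polynomial length, and computing one is in PPAD (Etessami and Yannakakis, 2010). Equations (10), (15) and (18) turn it into a zoRO solution in polynomial time.

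Conversely, let $(u_i')$ be at distance less than $\sigma/2$ from a zoRO solution. By (18), the sequence $z_i':=a_i'/\sigma$ satisfies the hypothesis of Lemma 10 and yields a three-colored square. This proves the hardness claims in (ii) and (iii).

For the last claim, we take $t_i$ and $\rho_i$ from (18), set all entries of $a_i$ and $v_i$ to $\sigma/2$, and set those of $\tau_i$ to $3\sigma/2$. □

Notice that the instances $(\theta,N)$ produced by the reduction do not depend on $\sigma$. By (18), decreasing $\sigma$ only rescales the variables $a_i$ that encode the hard problem.

### 4.4 Termination based on the step length

In practice, the iterations are stopped when the step becomes small. We show that, if the dimension may grow, even a coarse tolerance is hard to meet.

We use the PPAD-complete problem Pure-Circuit (Deligkas et al., 2022). It asks for an assignment of values in $\{0,1,\bot\}$ to $d$ nodes, each of which is an output of exactly one gate. There are two types of gates:

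- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if it lies in $\{0,1\}$.

**Theorem 12.** Regard the convex programs (2) that consist of $d$ elements with $\alpha=1$ and back-offs $\sigma(1,1,|1+2\gamma_j(y)|,1)$, where each $\gamma_j$ is linear with at most three nonzero coefficients, of modulus at most $4$. For every rational $\sigma\in(0,1/11]$, it is PPAD-hard to find $y$ with

$$
\|T_\sigma(y)-y\|_\infty\le\sigma/40.\tag{23}
$$

For every rational $\delta\in(0,1/12]$, the same holds for convex $\delta$-regular programs at a level $\sigma\le18\delta^2$.

**Proof.** We use one element per node. For a NOR gate with inputs $i,j$ and output $k$, we set $\gamma_k:=\frac32t_k-4a_i-4a_j$. For a PURIFY gate with input $i$ and outputs $j,k$, we set $\gamma_j:=4a_i-\frac12t_j$ and $\gamma_k:=4a_i-t_k$.

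Let $y$ satisfy (23), and compute $y':=T_\sigma(y)$ by (10). Then $t'=2\sigma\mathbf 1$ and $z:=a'/\sigma\in[0,1]^d$. The three types of $\gamma_j(y')/\sigma$ are

$$
3-4(z_i+z_j),\qquad4z_i-1,\qquad4z_i-2.\tag{24}
$$

The moduli of the coefficients of each $\gamma_j$ sum to at most $19/2$, so $|\gamma_j(y)-\gamma_j(y')|\le\sigma/4$. In particular, $2|\gamma_j(y)|\le21\sigma/2<1$, and the absolute values in the back-offs can be dropped. By Lemma 4, each entry of $z$ is thus within $1/4$ of the saturation of its expression in (24).

We assign to node $j$ the value $0$ if $z_j\le1/4$, the value $1$ if $z_j\ge3/4$, and $\bot$ otherwise. The first expression in (24) is at least $1$ if both inputs are $0$, and at most $0$ if one input is $1$. Hence the NOR gates are satisfied. The other two expressions are both at most $0$ if $z_i\le1/4$, and both at least $1$ if $z_i\ge3/4$. Moreover, $4z_i-1\ge1$ or $4z_i-2\le0$ always holds. Hence the PURIFY gates are satisfied.

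For the second claim, we use regularized elements with $\varepsilon=12\delta$ and $\sigma=\sigma_\varepsilon\le1/24$. The nominal problem separates into these elements, so it is $\delta$-regular by Lemma 7. By the same lemma, the argument above is unchanged. □

In the first family, the step from the nominal solution $y_0=0$ has length $2\sigma$. Theorem 12 thus shows that reducing the initial step length by a factor of $80$ is already PPAD-hard.

*Remark 13.* These results describe the worst case and say nothing about how often such instances arise in applications. The dimensions in Theorem 11 are constant but large, and the required output is the whole control trajectory. The hardness is due to the fixed-point requirement alone, since nearly optimal robustly feasible points are easy to compute in all our instances.

## 5. CONCLUSIONS

In this paper, we identified limits of zero-order robust optimization for smooth strongly convex nominal problems. The $O(\sigma)$ suboptimality bound only requires Slater's condition. Contraction of the iteration with exact nominal solves is guaranteed for $\sigma$ up to the square of the LICQ margin, within constant factors, and can fail beyond it. Without LICQ, computing a zoRO solution is PPAD-complete for one fixed convex OCP at arbitrarily small uncertainty, while the exact problem remains tractable. Unless PPAD problems can be solved in polynomial time, a safeguard that makes zoRO efficient on all such problems must therefore be allowed to return points other than its fixed points.
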